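\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[total={6.4in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\Un}{\mathbb{U}}
\newcommand{\Mn}{\mathbb{M}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tu}{\widetilde u}
\newcommand{\tX}{\widetilde X}
\newcommand{\opt}{\theta^{\dagger}}

\begin{document}
\title{\bf Semi-Supervised Inference for the Best Linear Treatment Decision: Minimax Rates Beyond the Cube Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear treatment regime chooses between two treatments by the sign of a linear score. We study how to learn such a regime from $n$ patients with complete records and $N$ patients with covariates only. Gunn, Lu and Song proved asymptotic normality for a semi-supervised least squares regime, but its limit need not be the best linear regime. We establish asymptotic normality around the best linear regime itself and determine the minimax rate for estimating it. With $p$ covariates, a treatment contrast of smoothness $s$, a covariate density of smoothness $\gamma\in[1,s]$ and $M=n+N$, the rate is
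\[
\max\bigl\{n^{-s/(2s+1)},\ M^{-\gamma/(2\gamma+1)},\ (n^{\gamma}M^{s/p})^{-1/(2\gamma+1)}\bigr\},
\]
and the minimax regret is its square. This holds for every $N\ge0$, without logarithmic factors, when the smoothness indices of the unknown propensity score and baseline mean sum to at least $ps/(2s+1)$. Unlabeled records therefore improve the rate of convergence, and they can break the cube-root barrier. A variant of the estimator also retains the root-$n$ expansion of Gunn, Lu and Song whenever their target is the best linear regime.
\end{abstract}

\section{Introduction}

In precision medicine, linear treatment regimes are popular because clinicians can read and apply them. Medical record databases are a natural source for learning these regimes. Often, however, treatment and outcome are reliably recorded for only $n$ `labeled' patients, while covariates are available for a further $N$ `unlabeled' patients. The question is how much the second group can contribute to the treatment decision.

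\citet{GLS}, building on \citet{CC}, impute the treatment contrast $C(X)$ for the unlabeled patients and regress it on $\tX=(1,X')'$, where $X$ has dimension $p$. Their target is the population least squares coefficient $\beta^*$. They assume $n/N\to0$, and their bandwidth conditions require the outcome regression $Q$, the propensity score $\pi$ and the covariate density $f$ each to have more than $p/2$ derivatives. Their Theorem 1 states that
\begin{equation}\label{eq:GLS}
n^{1/2}(\widehat\beta-\beta^*)=n^{-1/2}\sum_{i=1}^n\Lambda^{-1}\tX_i\epsilon_i+o_p(1),
\end{equation}
where $\Lambda=E(\tX\tX')$ and, for treatment $A$ and outcome $Y$,
\[
\epsilon=\Bigl\{\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)}\Bigr\}\{Y-Q(X,A)\}.
\]
Regular targets of this kind are well understood. For treatment means and related functionals, efficient estimation needs only that two smoothness indices sum to more than $p/2$ \citep{LMNR,MBKW}, and doubly robust semi-supervised estimators are available \citep{CD}.

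The remaining weakness of \eqref{eq:GLS} is its center. Let $X$ be uniform on the unit square and $C(x)=x_1^2-1/4$. The optimal regime is $I(x_1>1/2)$, which is linear, but $\beta^*$ gives $I(x_1>5/12)$. No amount of data removes this loss. In their discussion, \citet{GLS} note that their regime may not maximize the value, and that the value maximizer has a cube-root rate and is harder to use for inference.

Direct value maximization \citep{Zhang} is indeed a cube-root problem \citep{KP}, and the semi-supervised estimators of \citet{LPZ} retain that rate. Smoothing the criterion gives faster rates and normal limits \citep{H92,H93,WW,Crippa}; see \citet{JPZ} for a semi-supervised version. In general, smoothing requires regularity of the density as well as of the contrast. \citet{PZL} use a concordance criterion, with treatment recorded for everyone. The work closest to ours is \citet{CG}. They show that $n^{-s/(2s+1)}$ is the minimax rate for integrating an $s$-smooth regression over a hyperplane against a known weight, and they point to linear treatment assignment with a known or well estimated density as an application. We know of no earlier result that determines the rate for the best linear regime as a function of both sample sizes.

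We obtain that rate, together with a normal approximation of the form \eqref{eq:GLS} centered at the best linear regime. The method estimates the gradient of the value with a wide kernel on the labeled data. It then narrows the kernel in stages on the unlabeled data, using a different imputation of the contrast at each stage. One of the three terms in the rate describes an interaction between the two samples, and we prove that it cannot be avoided.

Section \ref{sec:frame} sets out the problem. Section \ref{sec:lab} develops the parts of the method that use labeled data. Section \ref{sec:ss} gives the semi-supervised estimator and the main results, and Section \ref{sec:disc} discusses their limits. Proofs are in the Appendix.

\section{The Best Linear Treatment Decision}\label{sec:frame}

Let $A\in\{0,1\}$, $Y\in\mathbb R$ and $X=(X_1,U')'\in\mathcal X=[0,1]^p$, with $p\ge2$ fixed. We observe $n$ independent copies of $(Y,A,X)$ and, independently, $N\ge0$ independent copies of $X$. Put $M=n+N$. Write $\pi(x)=P(A=1\mid X=x)$ and
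\[
Q(x,a)=E(Y\mid X=x,A=a)=\mu(x)+aC(x).
\]
Under consistency, no unmeasured confounding and positivity, the mean outcome under a regime $\delta$ is $E\{\mu(X)+\delta(X)C(X)\}$.

A linear regime is unchanged by rescaling its coefficients. As in \citet{H92}, we fix the coefficient of $X_1$, and we take its sign to be positive. With $\tu=(1,u')'$, define
\[
\delta_\theta(x)=I(x_1>\theta'\tu),\qquad V(\theta)=E\{\mu(X)+\delta_\theta(X)C(X)\}.
\]
The parameter ranges over a compact set $\Theta\subset\mathbb R^p$. We exclude the two values of $\theta$ whose decision boundary is a face of $\mathcal X$. Our target is $\opt=\arg\max_\Theta V$, and the regret of $\theta$ is $V(\opt)-V(\theta)$. The unrestricted optimal regime $I\{C(x)>0\}$ need not be linear.

Let $z(u)=(\theta'\tu,u')'$ and $\mathcal D_\theta=\{u\in[0,1]^{p-1}:0\le\theta'\tu\le1\}$. When $Cf$ is continuous, differentiation under the integral gives $\nabla V=-G$ on $\Theta$, where
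\begin{equation}\label{eq:G}
G(\theta)=\int_{\mathcal D_\theta}\tu\,C\{z(u)\}f\{z(u)\}\,du .
\end{equation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\mathcal X)$. The H\"older ball $\mathcal H(t,L)$ consists of the functions whose derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, and whose derivatives of that order are H\"older continuous with exponent $t-\lceil t\rceil+1$ and constant $L$. The smoothness indices of $C$, $f$, $\pi$ and $\mu$ are denoted by $s$, $\gamma$, $\alpha$ and $\kappa$. The constants $0<c<1<L$ are those in Conditions (C1)--(C4) below.

\section{Estimation using Labeled Data}\label{sec:lab}

We keep half of the labeled records as a labeled pool. The covariates of the other half join the unlabeled records in a covariate pool. Each pool is divided into a fixed number of nearly equal blocks, whose sizes are of order $n$ and $M$, respectively. One labeled block and one covariate block are reserved. Their sizes are $n_1$ and $m_1$, and their sample means are denoted by $\Pn$ and $\Un$. Side lengths of cubes are always rounded up to the reciprocal of an integer.

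All our regression estimates come from one construction. It takes an indicator $D\in\{1,A,1-A\}$, a side length $b$ and a random linear functional $\Mn$. Put $q(x)=f(x)E(D\mid X=x)$ and $d=\lceil\max(s,\alpha)\rceil$. Let $\phi$ be an orthonormal basis of the polynomials of degree at most $d$ on $[0,1]^p$. Partition $\mathcal X$ into cubes $B$ of side $b$ and lower corner $x_B$, and let $\phi_B(x)=\phi\{(x-x_B)/b\}$ for all $x$.

From one block, form a histogram estimate of $q$ with bins of side $n^{-1/(2p)}$, truncated to $[c^2,L]$. Let $\check q_B$ be its value at the center of $B$. Put $\nu=\min(\alpha,1)/(5p+2s)$ and $j_0=\lceil1/\nu\rceil$. For $l=1,\dots,j_0$, let $\widehat\Gamma_{B,l}$ be the mean of $b^{-p}DI_B(X)\phi_B(X)\phi_B(X)'$ over a separate block. Define
\begin{equation}\label{eq:fit}
\widehat\Omega_B=\frac1{\check q_B}\sum_{j=0}^{j_0}\prod_{l=1}^j\Bigl(I-\frac{\widehat\Gamma_{B,l}}{\check q_B}\Bigr),\qquad
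\widehat c_B=b^{-p}\,\widehat\Omega_B\,\Mn(\phi_BI_B).
\end{equation}
The fit on $B$ is the polynomial $\phi_B'\widehat c_B$. The series replaces an inverse Gram matrix by a nearly unbiased estimate. This device comes from the theory of higher order influence functions \citep{R08,LMNR}.

For $a=0,1$, take $D=I(A=a)$. If $\Mn(w)$ is a block mean of $w(X)DY$, the fit is an estimate $\widehat Q_a$ of $Q_a=Q(\cdot,a)$. If $\Mn(w)$ is a block mean of $w(X)$, the fit is an estimate $\widehat\omega_a$ of $\omega_a(x)=1/P(A=a\mid X=x)$. These four fits use disjoint sets of unreserved labeled blocks, as in double cross-fitting \citep{NR,K23}. Define $\check C=\widehat Q_1-\widehat Q_0$ and the pseudo-outcome
\[
Z=\check C(X)+A\widehat\omega_1(X)\{Y-\widehat Q_1(X)\}-(1-A)\widehat\omega_0(X)\{Y-\widehat Q_0(X)\}.
\]

Let $W$ be a bounded kernel supported on $[0,1]$, with $\int W=1$ and $\int t^jW(t)\,dt=0$ for $1\le j\le2d$. Put $\iota(u)=1$ if $\theta'\tu\le1/2$ and $\iota(u)=-1$ otherwise, and define
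\[
w(x;g)=g^{-1}W\{\iota(u)(x_1-\theta'\tu)/g\}\,\tu\,I(u\in\mathcal D_\theta).
\]
The sign $\iota$ keeps the kernel window inside $\mathcal X$ when $g\le1/2$. A supervised estimate of $G(\theta)$ is $\Pn\{w(X;g)Z\}$. Its standard deviation is of order $(ng)^{-1/2}$. Its smoothing bias can be of order $g^\gamma$ even when $C$ is very smooth, because the kernel acts on the product $Cf$. We use the unlabeled data to reduce this bias.

\section{Semi-Supervised Learning for the Best Linear Treatment Decision}\label{sec:ss}

Define
\begin{equation}\label{eq:rho}
\rho=\rho_{n,N}=\max\bigl\{n^{-s/(2s+1)},\ M^{-\gamma/(2\gamma+1)},\ (n^{\gamma}M^{s/p})^{-1/(2\gamma+1)}\bigr\}.
\end{equation}
The first term is the largest once $M\ge n^p$. In constructing the estimator we therefore discard any surplus unlabeled records, so that $M\le n^p$.

\subsection{Multiscale Imputation of the Contrast Function}

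For a number $\lambda\in[1,\log n]$, set
\[
\tau=\lambda\rho,\qquad h=(n\tau^2)^{-1},\qquad g_k=2^{-k}h,\qquad w_k=w(\cdot\,;g_k).
\]
Let $J$ be the least nonnegative integer with $g_J\le2\rho^{1/\gamma}$. Compute $Z$ with cubes of side $b=(\lambda/n)^{1/p}$. For $k=1,\dots,J$, apply \eqref{eq:fit} with $D=1$, $\Mn(w)=\Pn(wZ)$ and side
\[
a_k=\max\{h,\ (\lambda k^42^k/M)^{1/p}\}.
\]
Here $\widehat\Omega_B$ is computed from unreserved covariate blocks, which may be the same for all $k$. For $u\in\mathcal D_\theta$, let $\widehat C_k(x)$ be the value at $x$ of the polynomial fitted on the cube containing $z(u)$. Thus $\widehat C_k$ is a single polynomial along each line in the direction of $x_1$. Our gradient estimate is
\begin{equation}\label{eq:Ghat}
\widehat G(\theta)=\Pn\{w_0(Z-\check C)\}+\Un\Bigl\{w_0\check C+\sum_{k=1}^J(w_k-w_{k-1})\widehat C_k\Bigr\}.
\end{equation}
Narrower kernels are paired with coarser imputations, since the bias at stage $k$ involves the product $a_k^sg_k^\gamma$. Similar exchanges between two resolutions appear in the truncated kernels of \citet{R08} and in multilevel Monte Carlo \citep{Giles}.

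To estimate $\opt$, first use a quarter of the data to compute a maximizer $\bar\theta$ of $\Pn(\delta_\theta Z)$ over a fixed finite net of $\Theta$ with mesh $c^3/(8L^2\sqrt p)$. Let $\Pi$ denote projection onto the ball of radius $c/2$ about $\bar\theta$. From the remaining data take $R=\lceil(\log n)^2\rceil$ disjoint batches, where batch $l$ holds a fraction $1/(4l^2)$ of each of the two samples. Let $\widehat G_l$ be \eqref{eq:Ghat} computed within batch $l$, with $\lambda=1$ and with tuning based on the sizes of that batch. Starting from $\theta_R=\bar\theta$, iterate
\begin{equation}\label{eq:iter}
\theta_{l-1}=\Pi\{\theta_l-cL^{-2}\widehat G_l(\theta_l)\},\qquad l=R,\dots,1 .
\end{equation}
Put $\widehat\theta=\theta_0$ if $\theta_0\in\Theta$, and $\widehat\theta=\bar\theta$ otherwise.

Fix $1\le\gamma\le s$, $\alpha>0$ and $0<\kappa\le s$. Let $\mathcal P$ be the class of laws satisfying the following conditions.
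\begin{itemize}
\item[(C1)] $C\in\mathcal H(s,L)$, $f\in\mathcal H(\gamma,L)$, $\pi\in\mathcal H(\alpha,L)$ and $\mu\in\mathcal H(\kappa,L)$.
\item[(C2)] $f\ge c$ and $c\le\pi\le1-c$ on $\mathcal X$.
\item[(C3)] $E(Y^2\mid X,A)\le L$.
\item[(C4)] $V(\opt)-V(\theta)\ge c|\theta-\opt|^2$ on $\Theta$. The ball $|\theta-\opt|\le c$ lies in $\Theta$, and on this ball
\[
(\theta-\opt)'G(\theta)\ge c|\theta-\opt|^2,\qquad |G(\theta)|\le L|\theta-\opt| .
\]
\end{itemize}
Condition (C4) holds for some $c$ and $L$ whenever $V$ has a unique maximizer that is interior and has a negative definite Hessian. This is the usual condition in cube-root asymptotics.

\begin{theorem}\label{thm1}
\textup{(a)} Suppose that $\alpha+\kappa\ge ps/(2s+1)$. As $n\to\infty$, uniformly over $P\in\mathcal P$ and $N\ge0$,
\[
|\widehat\theta-\opt|=O_p(\rho),\qquad V(\opt)-V(\widehat\theta)=O_p(\rho^2).
\]
\textup{(b)} Suppose that $\theta^\circ=(1/2,0,\dots,0)'$ is interior to $\Theta$, that $c$ is small enough and that $L$ is large enough. There is $c_1>0$ such that, for all large $n$, all $N\ge0$ and every $\Theta$-valued estimator $T$,
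\[
\sup_{P\in\mathcal P}P\bigl\{|T-\opt|\ge c_1\rho,\ \ V(\opt)-V(T)\ge c\,c_1^2\rho^2\bigr\}\ge1/4 .
\]
This remains true if it is known that $\pi=1/2$ and $\mu=0$.

\noindent\textup{(c)} If, in addition to the assumptions of \textup{(b)}, $\alpha+\kappa<\min\{s,ps/(2s+1)\}$, then the displayed lower bound over $\mathcal P$ also holds with $\rho$ replaced by $n^{-2/\{2+1/s+p/(\alpha+\kappa)\}}$. This is polynomially larger than $n^{-s/(2s+1)}$.
\end{theorem}

Under the condition in part (a), the minimax rate is therefore exactly $\rho$. Without unlabeled data it is $n^{-\gamma/(2\gamma+1)}$, which is the cube-root rate for a Lipschitz density. If $\gamma<s$ and $N/n\to\infty$, the semi-supervised rate is strictly faster in every dimension. It reaches $n^{-s/(2s+1)}$, the rate for a known density, if and only if $M$ is at least of order $n^{\vartheta}$, where
\[
\vartheta=\max\Bigl\{\frac{s(2\gamma+1)}{\gamma(2s+1)},\ \frac{p(s-\gamma)}{s(2s+1)}\Bigr\}.
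\]
For example, let $\gamma=1$ and $s=2$. The minimax regret falls from $n^{-2/3}$ to $n^{-4/5}$, and order $n^{\max(6/5,\,p/10)}$ unlabeled records are necessary and sufficient for the full gain. Part (c) shows that the condition on $\alpha+\kappa$ in part (a) cannot be weakened when $p\le2s+1$. This range contains all the cases treated by \citet{GLS}.

\subsection{Asymptotic Normality and Inference}

Compute $\widehat\theta$ from half of the data. On the other half, compute $\widehat G$ with $\lambda\to\infty$, as slowly as desired. Let $\widehat H$ have $j$th column $\rho^{-1/2}\{\widehat G(\widehat\theta+\rho^{1/2}e_j)-\widehat G(\widehat\theta)\}$, where $e_j$ is the $j$th unit vector. With the weights $w_k$ evaluated at $\widehat\theta$, define
\begin{gather*}
\widehat\theta_{SS}=\widehat\theta-\widehat H^{-1}\widehat G(\widehat\theta),\qquad
\widehat{\mathcal V}=\widehat H^{-1}\widehat\Sigma(\widehat H^{-1})',\\
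\widehat\Sigma=n_1^{-1}\Pn\{w_0w_0'(Z-\check C)^2\}+m_1^{-1}\Un(w_Jw_J'\check C^2).
\end{gather*}

\begin{theorem}\label{thm2}
Let $P\in\mathcal P$ and $\alpha+\kappa\ge ps/(2s+1)$. Suppose that $G$ has derivative $H$ at $\opt$, that $\var(Y\mid X,A)$ is bounded away from zero, and that $E(|Y|^{2+\delta}\mid X,A)$ is bounded for some $\delta\in(0,2]$. Then, for any sequence $N=N_n\ge0$,
\[
\widehat\theta_{SS}-\opt=-H^{-1}\{\Pn(w_0\epsilon)+\Un(w_JC)\}+o_p(\tau),
\]
and $\widehat{\mathcal V}^{-1/2}(\widehat\theta_{SS}-\opt)$ converges in distribution to $N_p(0,I)$. With probability tending to one, the eigenvalues of $\widehat{\mathcal V}$ are of exact order $\tau^2$. If $n/N\to0$, then $\Un(w_JC)=o_p(\tau)$.
\end{theorem}

Wald intervals for the best linear regime are thus asymptotically valid. Their length exceeds the minimax rate only by the undersmoothing factor $\lambda$. When $n/N\to0$, the expansion has the form \eqref{eq:GLS}, with $\Lambda^{-1}\tX$ replaced by the boundary weight $-H^{-1}w_0(X)$.

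One need not give up \eqref{eq:GLS} in the cases where $\beta^*$ is the right target. Consider
\[
\widetilde\beta=\{\Un(\tX\tX')\}^{-1}\bigl[\Pn\{\tX(Z-\check C)\}+\Un(\tX\check C)\bigr].
\]
For this estimator, the four fits use $\lfloor n/\log n\rfloor$ labeled records and $b^p=(\log n)^3/n$. The mean $\Pn$ uses all other labeled records, and $\Un$ uses the unlabeled records. Let $\widehat\beta=\widetilde\beta$ if $I(\widetilde\beta'\tX>0)$ has a positive coefficient on $X_1$ and its normalized parameter is within $\lambda\rho$ of $\widehat\theta$. Otherwise let $\widehat\beta$ be the coefficient vector of $x_1-\widehat\theta'\tu$.

\begin{corollary}\label{cor}
Let $P\in\mathcal P$, $\alpha+\kappa>p/2$, $n/N\to0$ and $\lambda\to\infty$ with $\lambda\le\log n$. The regime $I(\widehat\beta'\tX>0)$ has regret $O_p(\lambda^2\rho^2)$. If $\beta^*$ is a positive multiple of the coefficient vector of $x_1-\theta^{\dagger\prime}\tu$, then $\widehat\beta$ also satisfies \eqref{eq:GLS}.
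\end{corollary}

The expansion for $\widetilde\beta$ alone is of the known type mentioned in the Introduction. The corollary adds that one regime has this expansion when least squares finds the best linear rule, and nearly minimax regret in every case. The expansion holds for each fixed $P$ and is not claimed uniformly.

\section{Discussion}\label{sec:disc}

For a least squares regime, unlabeled records reduce an asymptotic variance. For the best linear regime they can change the rate. The contrast need not vanish along the best linear boundary, so the position of that boundary depends on the local distribution of patients. The second term in \eqref{eq:rho} is the cost of learning this distribution. The third arises because small fluctuations of $C$ and $f$ may be aligned in a way that the two samples cannot detect.

Our procedure uses the smoothness indices and the constants $c$ and $L$, and we have not addressed adaptation to them. Its repeated sample splitting was chosen to simplify the proofs, and we have not studied its finite sample performance. For $p>2s+1$, the rate \eqref{eq:rho} is exact under the stated condition on $\alpha+\kappa$, but we do not know whether that condition is the weakest possible.

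\appendix

\section{Preliminary Lemmas}

The notation $\lesssim$ hides constants depending only on $p$, the smoothness indices, $c$, $L$, $W$ and $\Theta$. Throughout, $n$ is large.

Each function $q$ lies in $[c^2,L]$ and is H\"older continuous of order $\min(\alpha,1)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all the histograms have uniform error
\[
\lesssim n^{-\min(\alpha,1)/(2p)}+n^{-1/4}\log n=o(n^{-\nu}).
\]
In this section all moments are conditional on histograms with this property.

\begin{lemma}\label{lem1}
In \eqref{eq:fit}, suppose that the matrices $\widehat\Gamma_{B,l}$ use blocks of size of order $m\gtrsim n$, that $mb^p\gtrsim1$, and that $b\le n^{-1/(2p+2s)}$. Suppose that $\Mn$ is independent of these blocks, with $E\Mn(w)=\int w\bar Fq$ for some $|\bar F|\lesssim1$, and $\var\Mn(w)\lesssim\|w\|_2^2/n$.
\begin{itemize}
\item[\textup{(a)}] If $F$ has bounded H\"older norm of order $t\le d$, then for all $x\in\mathcal X$ within distance $b$ of $B$,
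\[
|\phi_B(x)'E\widehat c_B-F(x)|\lesssim b^t+\|\bar F-F\|_\infty+n^{-1}.
\]
\item[\textup{(b)}] For fixed vectors $v_B$, we have $\var(\sum_Bv_B'\widehat c_B)\lesssim(nb^p)^{-1}\sum_B|v_B|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma_B=b^{-p}\int_B\phi_B\phi_B'q$. Its eigenvalues lie between the infimum and the supremum of $q$ on $B$, so $\|I-\Gamma_B/\check q_B\|\le n^{-\nu}$. By independence of the blocks,
\[
\|\Gamma_B^{-1}-E\widehat\Omega_B\|=\|(I-\Gamma_B/\check q_B)^{j_0+1}\Gamma_B^{-1}\|\lesssim n^{-1}.
\]
Let $\phi_B'c_B$ be the Taylor polynomial of $F$ at the center of $B$. It is within $O(b^t)$ of $F$ on the stated neighborhood, and $|c_B|\lesssim1$. Also
\[
y_B:=b^{-p}E\Mn(\phi_BI_B)=\Gamma_Bc_B+O(b^t+\|\bar F-F\|_\infty).
\]
Since $E\widehat c_B=(E\widehat\Omega_B)y_B$ and $|y_B|\lesssim1$, part (a) follows.

For (b), note that $E\|\widehat\Gamma_{B,l}\|^2\lesssim1+(mb^p)^{-1}\lesssim1$. Independence then gives $E\|\widehat\Omega_B\|^2\lesssim1$. Given all the $\widehat\Omega_B$, the sum in (b) equals $\Mn(w)$ for a function with $\|w\|_2^2=b^{-p}\sum_B|\widehat\Omega_B'v_B|^2$. Its expected conditional variance therefore satisfies the required bound.

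Its conditional mean is $\sum_Bv_B'\widehat\Omega_By_B$. As a function of block $l$, this is a constant plus $\sum_B\operatorname{tr}(K_B\widehat\Gamma_{B,l})$, where $K_B$ depends only on the other blocks and $E\|K_B\|^2\lesssim|v_B|^2$. The last sum is the block mean of $b^{-p}D\sum_BI_B\phi_B'K_B\phi_B$. Because the cubes are disjoint, its variance given the other blocks is $\lesssim(mb^p)^{-1}\sum_B\|K_B\|^2$. The Efron--Stein inequality over the $j_0$ blocks completes the proof.
\end{proof}

\begin{lemma}\label{lem2}
Suppose that $nb^p\gtrsim1$ and $b\le n^{-1/(2p+2s)}$. Put $\eta_n=b^{\min(\alpha,\kappa)}+(nb^p)^{-1/2}$ and $Z^0=C(X)+\epsilon$. Uniformly in $x$,
\[
E\{\check C(x)-C(x)\}^2+E\{(Z-Z^0)^2\mid X=x\}\lesssim\eta_n^2 .
\]
There is a function $\bar C$ with $\|\bar C-C\|_\infty\lesssim b^{\alpha+\kappa}+n^{-1}$ such that, for every fixed $w\in L^2(\mathcal X)$,
\[
E\Pn(wZ)=\int w\bar Cf,\qquad \var\Pn\{w(Z-Z^0)\}\lesssim\eta_n^2\|w\|_2^2/n .
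\]
In particular, $\var\Pn(wZ)\lesssim\|w\|_2^2/n$.
\end{lemma}

\begin{proof}
Fix an arm $a$. Put $D=I(A=a)$, $\Delta_Q=\widehat Q_a-Q_a$ and $\Delta_\omega=\widehat\omega_a-\omega_a$. Lemma \ref{lem1} applies to the two fits with $\bar F=F=Q_a$ and $\bar F=F=\omega_a$. Hence $|E\Delta_Q|\lesssim b^\kappa+n^{-1}$ and $|E\Delta_\omega|\lesssim b^\alpha+n^{-1}$, and both errors have pointwise second moments $\lesssim\eta_n^2\lesssim1$. The two errors are independent. Up to sign, the contribution of this arm to $Z-Z^0$ is
\[
(1-D\omega_a)\Delta_Q+D\Delta_\omega(Y-Q_a)-D\Delta_\omega\Delta_Q .
\]
This gives the first assertion. It also bounds the expected variance of $\Pn\{w(Z-Z^0)\}$ given the fits.

Given the fits, the weighted contribution has mean $-\int wq\Delta_\omega\Delta_Q$. Its expectation is $-\int wq\,E\Delta_\omega\,E\Delta_Q$, which yields $\bar C$. Given $\widehat\omega_a$, the integral $\int wq\Delta_\omega\Delta_Q$ is a constant plus $\sum_Bv_B'\widehat c_B$. Here $\widehat c_B$ are the coefficients of $\widehat Q_a$, and
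\[
v_B=\int_Bwq\Delta_\omega\phi_B,\qquad |v_B|^2\lesssim b^p\int_Bw^2\Delta_\omega^2 .
\]
By Lemma \ref{lem1}(b), its expected conditional variance is $\lesssim\eta_n^2\|w\|_2^2/n$. The same holds with the two fits exchanged, so the Efron--Stein inequality gives the variance bound. The last assertion follows because $E\{(Z^0)^2\mid X\}$ is bounded.
\end{proof}

Write $P_XF=\int Ff$, with any estimated functions held fixed. Write $\|T\|_{*}=(E|T|^2)^{1/2}$.

\begin{lemma}\label{lem3}
Suppose that $\alpha+\kappa\ge ps/(2s+1)$, and let $S(\theta)=\Pn(w_0\epsilon)+(\Un-P_X)(w_JC)$. Uniformly in $\theta\in\mathbb R^p$ and $1\le\lambda\le\log n$,
\[
\|S(\theta)\|_*\lesssim\lambda\rho,\qquad \|\widehat G(\theta)-G(\theta)-S(\theta)\|_*\lesssim\lambda^{1/2}\rho .
\]
\end{lemma}

\begin{proof}
We have $\rho\le n^{-1/3}$ and $h\le n^{-1/(2s+1)}$. The three terms in \eqref{eq:rho} give, in order,
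\begin{equation}\label{eq:three}
h^s\le\rho,\qquad (M\tau^2)^{-1}\le\rho^{1/\gamma},\qquad M^{-s/p}h^\gamma\le\lambda^{-2\gamma}\rho .
\end{equation}
For $k=\lfloor\log_2(M/n)\rfloor$, the second inequality gives $g_k\le2/(M\tau^2)\le2\rho^{1/\gamma}$. Hence $2^J\le M/n$ and $J\lesssim\log n$. It follows that $b$ and all the $a_k$ satisfy the side conditions of Lemma \ref{lem1}. Moreover,
\[
\eta_n\lesssim\lambda^{-1/2},\qquad \|\bar C-C\|_\infty+n^{-1}\lesssim(\lambda/n)^{s/(2s+1)}\le\lambda^{1/2}\rho .
\]
The weights satisfy $\int|w_k|\lesssim1$ and $\|w_k\|_2^2\lesssim1/g_k$, and
\begin{equation}\label{eq:var}
(nh)^{-1}=\tau^2,\qquad (Mg_k)^{-1}=\tau^2n2^k/M\le\tau^2\quad(k\le J).
\end{equation}
This proves the bound on $S$.

Put $\Delta_k=w_k-w_{k-1}$. Then $\widehat G-G-S=T_1+\dots+T_5$, where
\begin{gather*}
T_1=\Pn\{w_0(Z-Z^0)\},\quad T_2=(\Un-\Pn)\{w_0(\check C-C)\},\quad T_3=P_X(w_JC)-G,\\
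T_4=\sum_{k=1}^J(\Un-P_X)\{\Delta_k(\widehat C_k-C)\},\qquad T_5=\sum_{k=1}^JP_X\{\Delta_k(\widehat C_k-C)\}.
\end{gather*}
The term $T_2$ is centered given $\check C$. Lemma \ref{lem2} thus gives $\|T_1\|_*+\|T_2\|_*\lesssim\lambda^{1/2}\rho+\eta_n\tau\lesssim\lambda^{1/2}\rho$. Since $Cf$ has smoothness $\gamma$, Taylor's theorem gives $|T_3|\lesssim g_J^\gamma\lesssim\rho$.

\emph{The term $T_4$.} On the support of $\Delta_k$ we have $|x-z(u)|\le h\le a_k$. There, Lemmas \ref{lem1} and \ref{lem2} give
\begin{equation}\label{eq:Ck}
|E\widehat C_k-C|\lesssim a_k^s+\lambda^{1/2}\rho,\qquad \var\widehat C_k\lesssim(na_k^p)^{-1}.
\end{equation}
The first bound is polynomially small in $n$, so it is $\lesssim\lambda^{-1/2}$. The block used by $\Un$ is independent of $\widehat C_k$. By \eqref{eq:var} and the inequality $Ma_k^p\ge\lambda k^42^k$,
\[
\|T_4\|_*\lesssim\tau\sum_{k=1}^J\Bigl\{\lambda^{-1/2}\Bigl(\frac{n2^k}{M}\Bigr)^{1/2}+\Bigl(\frac{2^k}{Ma_k^p}\Bigr)^{1/2}\Bigr\}\lesssim\tau\lambda^{-1/2}=\lambda^{1/2}\rho .
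\]

\emph{The mean of $T_5$.} Fix $u\in\mathcal D_\theta$. Integration against $\Delta_k$ in $x_1$ annihilates polynomials of degree at most $2d$. Let $f^T$ and $C^T$ be the Taylor polynomials of $f$ and $C$ in $x_1$ at $z(u)$. In the identity
\[
(E\widehat C_k-C)f=(E\widehat C_k-C)(f-f^T)+(E\widehat C_k-C^T)f^T+(C^T-C)f^T,
\]
the middle term is such a polynomial. By \eqref{eq:Ck} and \eqref{eq:three},
\[
|ET_5|\lesssim\sum_k\{(a_k^s+\lambda^{1/2}\rho)g_k^\gamma+g_k^s\}\lesssim\lambda^{1/2}\rho+\sum_k(\lambda k^42^k/M)^{s/p}g_k^\gamma .
\]
If $\gamma>s/p$, the last sum is $\lesssim\lambda^{s/p}M^{-s/p}h^\gamma\le\rho$, by the third inequality in \eqref{eq:three}. If $\gamma\le s/p$, we use $\lambda k^42^k/M\le1$ and the second inequality in \eqref{eq:three} to bound it by
\[
\sum_k\Bigl(\frac{\lambda k^4}{nM\tau^2}\Bigr)^\gamma\le J(\lambda J^4/n)^\gamma\rho=o(\rho).
\]

\emph{The variance of $T_5$.} Each coordinate of $P_X(\Delta_k\widehat C_k)$ has the form $\sum_Bv_B'\widehat c_B$. Here $v_B$ is the integral of that coordinate of $\Delta_k$ times $\phi_Bf$, taken over the $x$ with $u\in U_B=\{u:z(u)\in B\}$. The polynomial $\phi_Bf^T$ is annihilated, so $|v_B|\lesssim g_k^\gamma\operatorname{vol}(U_B)$. The sets $U_B$ are disjoint subsets of $[0,1]^{p-1}$, each of volume at most $a_k^{p-1}$. Thus $\sum_B|v_B|^2\lesssim g_k^{2\gamma}a_k^{p-1}$. Lemma \ref{lem1}(b) bounds the variance at stage $k$ by a multiple of $g_k^{2\gamma}/(na_k)\le g_k^{2\gamma}\tau^2$. Summing standard deviations gives $\|T_5-ET_5\|_*\lesssim h^\gamma\tau=o(\rho)$.
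\end{proof}

\section{Proof of Theorem 1}

\subsection{The Upper Bound}

The function $V$ is Lipschitz with constant $L^2\sqrt p$, so the net contains a point with regret at most $c^3/8$. By Lemma \ref{lem2}, $\Pn(\delta_\theta Z)-V(\theta)+E\mu(X)\to0$ in probability, uniformly over the net and over $\mathcal P$. With probability tending to one, $\bar\theta$ therefore has regret at most $c^3/4$, and (C4) gives $|\bar\theta-\opt|\le c/2$. The ball defining $\Pi$ then contains $\opt$ and lies inside the ball in (C4).

Every batch has at least of order $n/(\log n)^4$ labeled records. By a union bound, the histograms in all batches have the required accuracy with probability tending to one. Condition on such histograms and on such a $\bar\theta$.

On the ball in (C4), expanding the square gives
\[
|\theta-cL^{-2}G(\theta)-\opt|\le\varrho\,|\theta-\opt|,\qquad \varrho=(1-c^2/L^2)^{1/2}<1 .
\]
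The quantity \eqref{eq:rho} for batch $l$ is $\lesssim l^{1+s}\rho$, and $\theta_l$ is independent of that batch. Projection does not increase the distance to $\opt$. Lemma \ref{lem3} and \eqref{eq:iter} thus yield
\[
\|\theta_{l-1}-\opt\|_*\le\varrho\|\theta_l-\opt\|_*+O(l^{1+s}\rho).
\]
Consequently $\|\widehat\theta-\opt\|_*\lesssim\varrho^R+\rho\sum_{l\ge1}\varrho^{l-1}l^{1+s}\lesssim\rho$. Markov's inequality proves the first claim in (a). The second follows because $V(\opt)-V(\theta)\le L|\theta-\opt|^2/2$ on the ball in (C4).

\subsection{Reduction of the Lower Bounds to Testing}

Put $t=x_1-1/2$ and $H_0=\frac14\int\tu\tu'\,du$. We perturb the contrast
\[
C_0(x)=\{t+r(u)\}/4 ,
\]
where $r$ is either zero or a small fixed nonzero multiple of $6u_1^2-6u_1+1$. In both cases $\int\tu\,r(u)\,du=0$. In every construction below, $Cf=C_0+\Delta$, where the supremum norm and the Lipschitz constant of $\Delta$ are $O(\eta)$ for a small fixed $\eta>0$. We first verify (C4) and locate $\opt$.

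Choose $c_2\le1/(2\sqrt p)$ so that the ball of radius $c_2$ about $\theta^\circ$ lies in $\Theta$. For $|v|\le c_2$,
\[
G(\theta^\circ+v)=H_0v+\int\tu\,\Delta(1/2+v'\tu,u)\,du .
\]
The integral is $O(\eta)$ and has Lipschitz constant $O(\eta)$ in $v$. For small $\eta$, the map $G$ is therefore Lipschitz and strongly monotone on this ball. By the contraction principle it has a unique zero $\theta^\circ+v^\dagger$ there, and $|v^\dagger|=O(\eta)$. Put $v_0=-H_0^{-1}G(\theta^\circ)$. For small $\eta$ we also have $|v^\dagger-v_0|\le|v^\dagger|/3$, which implies
\begin{equation}\label{eq:loc}
|v^\dagger-v_0|\le|v_0|/2 .
\end{equation}

For $|v|\ge c_2$, let $\ell(u)$ be $v'\tu$ truncated to $[-1/2,1/2]$. Then
\[
V(\theta^\circ)-V(\theta^\circ+v)=\tfrac14\int(\ell^2/2+r\ell)\,du+O(\eta).
\]
Since $|\ell|$ increases along rays in $v$, we have $\int\ell^2\ge c_3:=4c_2^2\lambda_{\min}(H_0)$. Choose $r$ with $\|r\|_\infty\le c_3/2$. The last display is then at least $c_3/32$ for small $\eta$. Together with strong concavity on the ball and compactness of $\Theta$, this proves (C4), with $\opt=\theta^\circ+v^\dagger$ and constants independent of $n$ and $N$.

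Each construction gives two finite families of laws, indexed by $\zeta=\pm1$. Throughout family $\zeta$ we will have $G(\theta^\circ)=\zeta\mathbf g$ for a common vector $\mathbf g$. By \eqref{eq:loc}, the targets in the two families are at least $|H_0^{-1}\mathbf g|$ apart. Suppose that the two uniform mixtures of the laws of the data are within total variation distance $1/2$. By Le Cam's testing inequality, any estimator then errs by at least $|H_0^{-1}\mathbf g|/2$ with probability at least $1/4$ under one of the laws. The regret bound follows from (C4).

In all constructions $Y\in\{-1,1\}$ and $|Q|\le1/2$, so the law is determined by $(f,\pi,Q)$. Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$. Conditions (C1)--(C3) follow from the scaling of the perturbations. For part (b), take $\pi=1/2$ and $\mu=0$. The letters $h$, $g$, $a$ and $b$ now denote new scales.

\subsection{The Three Terms of the Rate}

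\emph{First term.} Take $r=0$, $f=1$, $h=n^{-1/(2s+1)}$ and $C=C_0+\zeta\eta h^s\psi(t/h)$. Then $|\mathbf g|\ge\eta h^s$. The Kullback--Leibler divergence between the two laws of the data is $\lesssim\eta^2nh^{2s+1}=\eta^2$.

\emph{Second term.} Take $r\ne0$, $C=C_0$, $g=M^{-1/(2\gamma+1)}$ and $f=1+\zeta\eta g^\gamma\psi(t/g)r(u)$. This is a density, and $|\mathbf g|\ge\eta g^\gamma\int r^2/4$. The divergence is $\lesssim\eta^2Mg^{2\gamma+1}=\eta^2$.

\emph{Third term.} We adapt the correlated random signs of \citet{R09}, placing one perturbation in the density and the other in the contrast, with different widths. Take $r=0$ and
\[
a=1/\lceil M^{1/p}\rceil,\qquad g=(na^{2s})^{-1/(2\gamma+1)},\qquad \rho_3=a^sg^\gamma .
\]
Then $\rho_3$ is of the order of the third term in \eqref{eq:rho}. We may assume that $\rho_3\ge n^{-s/(2s+1)}$, since otherwise the first construction suffices. In that case
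\[
g=(n\rho_3^2)^{-1}\le n^{-1/(2s+1)}\le\rho_3^{1/s}\le a .
\]

Let $\chi\ne0$ be smooth, compactly supported in $(0,1)^{p-1}$ and orthogonal to affine functions. A second derivative of a bump function will do. Partition $[0,1]^{p-1}$ into cubes of side $a$, and let $\chi_j$ be $\chi$ translated and dilated to cube $j$. For independent uniform signs $\xi_j$, put
\[
f=1+\eta g^\gamma\psi(t/g)\sum_j\xi_j\chi_j(u),\qquad
C=C_0+\zeta\eta a^s\psi(t/a)\sum_j\xi_j\chi_j(u).
\]
Since $g\le a$, the two perturbations have H\"older norms $O(\eta)$, of orders $\gamma$ and $s$. Orthogonality gives $\mathbf g=\eta^2\rho_3\int\tu\sum_j\chi_j^2\,du$. This does not depend on the signs, and $|\mathbf g|\gtrsim\eta^2\rho_3$.

Call the set $\{|t|\le a\}\times(\text{cube }j)$ box $j$. Under every law it has probability $2a^p$, and all the laws agree outside the boxes. Given the assignment of observations to boxes, each mixture is a product over boxes. Its squared Hellinger distance from the other mixture is therefore at most the sum of the expected squared distances within boxes.

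Use as reference the law with $f=1$ and $C=C_0$. For an observation $i$ in box $j$, put
\[
R_i=\eta g^\gamma\psi(t_i/g)\chi_j(U_i),\qquad
S_i=\frac{A_iY_i\,\eta a^s\psi(t_i/a)\chi_j(U_i)}{1+A_iY_iC_0(X_i)},
\]
with $S_i=0$ if $i$ is unlabeled. For small $\eta$, both are at most $1/2$ in absolute value. The likelihood ratio for this box is $\mathcal L_\zeta=\frac12\sum_{\xi=\pm1}\prod_i(1+\xi R_i)(1+\zeta\xi S_i)$. Hence
\[
\mathcal L_+-\mathcal L_-=\frac12\Bigl\{\prod_i(1+R_i)-\prod_i(1-R_i)\Bigr\}\Bigl\{\prod_i(1+S_i)-\prod_i(1-S_i)\Bigr\}.
\]
If the box holds $m$ observations, then $\mathcal L_\zeta\ge4^{-m}$. For an absolute constant $K$ it follows that
\[
(\mathcal L_+^{1/2}-\mathcal L_-^{1/2})^2\le K^m\sum_{i,i'}R_i^2S_{i'}^2 .
\]
For fixed $i$ and $i'$, the number $m'$ of other observations in the box is independent of these two, and $EK^{m'}\le\exp(2KMa^p)\le e^{2K}$. Take expectations under the reference law, separate $i\ne i'$ from $i=i'$, and sum over the $a^{1-p}$ boxes. The squared Hellinger distance is
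\[
\lesssim\eta^4a^{1-p}\bigl(Ma^{p-1}g^{2\gamma+1}\cdot na^{p+2s}+na^{p-1}g^{2\gamma+1}a^{2s}\bigr)
=\eta^4(Ma^p+1)\le2\eta^4 .
\]

For small $\eta$, the total variation distance is at most $1/2$ in all three constructions. This proves (b).

\subsection{The Smoothness of the Propensity Score and Baseline Mean}

This construction is a version, along a hyperplane, of the lower bounds for pointwise treatment effects of \citet{KBRW}; see \citet{HL} for the pointwise problem under a uniform design. Put $\sigma=\alpha+\kappa$, let $\rho_4$ be the rate in (c), and set $b=\rho_4^{1/\sigma}$ and $h=\rho_4^{1/s}$. The assumptions in (c) give
\[
b\le h,\qquad n^2hb^p\rho_4^2=1,\qquad nb^p=(n\rho_4^{2+1/s})^{-1}\to0 .
\]
Choose a smooth $\chi$ supported in $(-1,1)^p$ with $\sum_{j\in\mathbb Z^p}\chi(x-j)^2=1$. For independent uniform signs $\xi_j$, let $\Xi(x)=\sum_j\xi_j\chi(x/b-j)$. Then $\Xi$ is bounded, $E\Xi(x)=0$ and $E\Xi(x)^2=1$. Put $F_1=\eta b^\alpha\psi(t/h)$ and $F_2=\eta b^\kappa\psi(t/h)$. Take $r=0$, $f=1$ and
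\[
\pi=(1+F_1\Xi)/2,\qquad Q(x,a)=aC_0+\zeta F_2\{\Xi-(2a-1)F_1\}.
\]
Then $C=C_0-2\zeta\eta^2h^s\psi(t/h)^2$. Condition (C1) holds because $b\le h$, and $|\mathbf g|\ge2\eta^2\rho_4$. The unlabeled records have the same law in both families.

Given $X=x$ and the signs, the probability of $(A,Y)=(a,y)$ is
\begin{equation}\label{eq:pmf}
\tfrac14\{1+(2a-1)F_1\Xi\}\bigl[1+yaC_0+\zeta yF_2\{\Xi-(2a-1)F_1\}\bigr].
\end{equation}
Its average over the signs does not depend on $\zeta$. Condition on all covariates. Join two labeled observations in the slab $|t|\le h$ if they are within $2b$ of each other in the maximum norm. Distinct components of this graph involve disjoint sets of signs, so they are independent under each mixture. Single points, and points outside the slab, have the same law under both mixtures.

For a component with $m\ge2$ points, expand the product of the factors \eqref{eq:pmf}. A term that is odd in $\zeta$ and has no factor $F_1$ is odd in the signs, so its average is zero. Every other term that is odd in $\zeta$ has both a factor $F_1$ and a factor $F_2$. Each factor \eqref{eq:pmf} is at least $1/16$. The squared Hellinger distance for the component is therefore at most $K^m\eta^4\rho_4^2$, for a constant $K$.

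Counting spanning trees bounds the expected number of components of size $m$ by
\[
\binom nm m^{m-2}\,2h(4b)^{p(m-1)}\le2nh\,e^m(4^pnb^p)^{m-1}.
\]
Since $nb^p\to0$, summing over $m\ge2$ gives a total squared Hellinger distance $\lesssim\eta^4n^2hb^p\rho_4^2=\eta^4$. This proves (c). \qed

\section{Proof of Theorem 2}

Condition (C4) implies $v'Hv\ge c|v|^2$, so $H$ is invertible. Theorem \ref{thm1} gives $\widehat\theta-\opt=O_p(\rho)$ and $G(\widehat\theta)=O_p(\rho)$. We apply Lemma \ref{lem3} conditionally on $\widehat\theta$. The error in each difference quotient is $O_p(\tau\rho^{-1/2})=o_p(1)$, and differentiability of $G$ at $\opt$ then gives $\widehat H\to H$ in probability. Since $\lambda\to\infty$, the same lemma gives
\[
\widehat\theta_{SS}-\opt=-H^{-1}S(\widehat\theta)+o_p(\tau).
\]
The bound on $T_3$ shows that $P_X(w_JC)=G(\widehat\theta)+O(\rho)=o_p(\tau)$. This proves the expansion.

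If $J\ge1$, then $g_J>\rho^{1/\gamma}$ and so $(Mg_J)^{-1}\le\rho^2$. If $J=0$, then $(Mg_J)^{-1}=\tau^2n/M$. Hence $\Un(w_JC)=o_p(\tau)$ when $n/N\to0$.

Given $\widehat\theta$, the vector $S(\widehat\theta)$ is a sum of independent centered terms. Let $\Sigma_n$ be its conditional covariance. The boundary of $\delta_{\opt}$ meets the interior of $\mathcal X$. Otherwise a small outward change of intercept would leave $V$ unchanged, contrary to (C4). Thus $\mathcal D_\theta$ contains a fixed open set for all $\theta$ near $\opt$. Since $E(\epsilon^2\mid X)$ is bounded away from zero, for such $\theta$ and all unit vectors $v$,
\[
\tau^2\gtrsim v'\Sigma_nv\gtrsim(nh)^{-1}\int_{\mathcal D_\theta}(v'\tu)^2\,du\gtrsim\tau^2 .
\]
The constants here may depend on $P$. By \eqref{eq:var}, the absolute moments of order $2+\delta$ of the summands of $S/\tau$ add up to at most a multiple of
\[
\tau^{-2-\delta}\{(nh)^{-1-\delta}+(Mg_J)^{-1-\delta}\}\le2\tau^\delta\to0 .
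\]
Lyapunov's theorem shows that $\Sigma_n^{-1/2}S(\widehat\theta)$ converges in distribution to $N_p(0,I)$.

The same moment bound holds for the uncentered summands. The von Bahr--Esseen inequality with exponent $1+\delta/2$ then gives
\[
n_1^{-1}\Pn(w_0w_0'\epsilon^2)+m_1^{-1}\Un(w_Jw_J'C^2)=\Sigma_n+o_p(\tau^2),
\]
since the omitted centering contributes $O(1/M)=o(\tau^2)$. By Lemma \ref{lem2} and the Cauchy--Schwarz inequality, replacing $\epsilon$ by $Z-\check C$ and $C$ by $\check C$ changes the left side by $O_p(\eta_n\tau^2)=o_p(\tau^2)$. Hence $\widehat\Sigma=\Sigma_n+o_p(\tau^2)$, and Slutsky's theorem completes the proof. \qed

\section{Proof of Corollary 1}

The selected regime has normalized parameter within $\lambda\rho$ of $\widehat\theta$. Since $p/2>ps/(2s+1)$, Theorem \ref{thm1}(a) and (C4) give the regret bound.

The bracket in the definition of $\widetilde\beta$ equals
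\[
\Pn(\tX\epsilon)+\Un(\tX C)+\Pn\{\tX(Z-Z^0)\}+(\Un-\Pn)\{\tX(\check C-C)\}.
\]
Apply Lemma \ref{lem2} with $n$ replaced by $n'=\lfloor n/\log n\rfloor$. Its bounds remain valid when $\Pn$ uses more than $n'$ records. We have $\eta_{n'}^2=O\{(\log n)^{-2}\}$, so the last two terms are
\[
O_p\bigl(b^{\alpha+\kappa}+1/n'+\eta_{n'}/\sqrt{n'}\bigr)=o_p(n^{-1/2}).
\]
Also $\Un(\tX\tX')=\Lambda+o_p(n^{-1/2})$ and $\Un(\tX C)=\Lambda\beta^*+o_p(n^{-1/2})$. Because $\Pn$ omits only $o(n)$ records, $\widetilde\beta$ satisfies \eqref{eq:GLS}.

Under the stated condition on $\beta^*$, the normalized parameter of $\widetilde\beta$ is $\opt+O_p(n^{-1/2})$. Its distance from $\widehat\theta$ is $O_p(\rho)=o_p(\lambda\rho)$. Thus $\widehat\beta=\widetilde\beta$ with probability tending to one. \qed

\end{document}
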